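# The Message Length of Exact Moment Preservation in Robot Swarms That Communicate by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract—** The hierarchical controller of Chen and Garcia de Marina corrects the order-$K$ moments of a swarm in $\mathbb R^d$ without disturbing any lower order. For fixed $d$ and large $K$, its messages carry about $2^d$ scalars per controlled moment. This paper determines how far that rate can be reduced when the swarm is sufficiently large and all agents average the same real-analytic functions. With parallel averages, the optimal asymptotic rate is $(1+d^{-1/d})^d$, which is about $2.91$ in the plane and remains exponential in $d$. On the line, the original length $2K-3$ is exactly optimal among parallel estimators. The lower bounds cover every nonzero smooth law that preserves the lower moments on an open set of configurations, even if the agents apply different laws. Cascading any number of averaging layers improves the rate by at most a factor of two. Feedback inside the estimator reduces the rate to its minimum of one, but for $d\ge2$ only if the loop width is proportional to the number of moments. Both optimal rates are attained by controllers that converge locally exponentially at almost every reference, on any fixed connected undirected graph, when estimation is sufficiently fast.

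**Index Terms—** Swarm robotics, moment control, distributed estimation, communication lower bounds, sumsets.

## I. Introduction

Moments describe a formation without assigning a place to any agent. They are also averages, so the agents can estimate them by consensus, at the cost of one scalar per average in every message. There are $D_K-1$ moments of orders $1$ through $K$, where $D_K:=\binom{d+K}{d}$. A controller may need many more averages than this to decide how to move. We ask how many are unavoidable.

Belta and Kumar [2] steer a group through its first and second moments, and Yang et al. [3] couple such control with consensus estimation. Liu et al. [4] regulate higher moments by gradient descent, and Kalise et al. [5] stabilize a density by broadcasting finitely many empirical averages. These designs do not require a high-order correction to leave the lower orders unchanged.

Chen and Garcia de Marina [1] obtain this property by an empirical polynomial projection. The projection uses all moments through order $2K-3$, so a message has $D_{2K-3}-1\approx2^dD_K$ entries. In their planar simulation, $170$ scalars are exchanged although only $65$ moments have order at most ten. They leave communication savings for future work and give no lower bound on message length.

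**Table I. Scalars per controlled moment ($d$ fixed, $K\to\infty$, $N\ge2^{d+1}D_K$ agents)**

| Estimator | Lower bound | Attained | In the plane |
|---|---|---|---|
| Design of [1] | – | $2^d$ | $4$ |
| Parallel averages | $\rho_d:=(1+d^{-1/d})^d$ | $\rho_d$ | $2.91$ |
| Cascade of any depth, $d\ge2$ | $\tau_d:=(1+d^{-1/(d-1)})^{d-1}$ | $\rho_d$ | $1.5$ to $2.91$ |
| Unrestricted feedback | $1$ | $1$ | $1$ |

Lower bounds on real-valued messages go back to Mount and Reiter [6] for equilibrium mechanisms and to Abelson [7] for sequential protocols. The closest to our question is that of Luo and Tsitsiklis [8], who bound the communication needed to compute an entry of the inverse of a sum of two matrices.

Three difficulties separate moment control from that problem. First, no particular output is prescribed, since any nonzero moment-preserving velocity will do. Second, the designer may average nonpolynomial functions and give each agent its own law. Third, the matrices involved have many repeated entries, so counting entries gives no bound.

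We first show that every admissible law comes from one analytic velocity field. The derivatives of this field with respect to the shared averages span a large space of fields, and their products with polynomial gradients must be combinations of the averaged functions. Leading exponents turn these products into a sumset, which cannot be small. The factor $d^{-1/d}$ appears because a vector field carries $d$ coefficients per monomial. Two controllers then give the upper bounds in Table I.

Several tools are borrowed. The first step resembles the Darmois–Koopman–Pitman argument on sufficient statistics [9]. The passage from products to sumsets follows Kaveh and Khovanskii [10], with generic coordinates as in Galligo [11] and a thickening argument of Green and Tao [12]. The feedback estimator is the optimization algorithm of Kia, Cortés, and Martínez [13].

Section II sets up the model, Section III proves the lower bounds, and Section IV constructs the controllers. Section V evaluates the bounds, and Section VI concludes.

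## II. Preliminaries and Problem Formulation

### A. Notation

There are $N$ agents with dynamics $\dot p_i=u_i\in\mathbb R^d$ and centered positions $z_i:=p_i-N^{-1}\sum_jp_j$. We write $\mathbb E_N[f(z)]:=N^{-1}\sum_if(z_i)$. Throughout, $K\ge3$, and $\dagger$ denotes the pseudoinverse.

Let $\mathcal P_r$ be the space of polynomials of degree at most $r$, and let $\Delta_r\subset\mathbb N_0^d$ be the set of its $D_r$ exponents. Put $h_m:=D_m-D_{m-1}$ and $h:=h_{K-1}$. The number $h$ also counts the monomials of degree at most $K-1$ in $d-1$ variables. The unit vectors are $e_1,\dots,e_d$. A *down-set* is a subset of $\mathbb N_0^d$ that is closed under decreasing coordinates.

### B. Averaging estimators

Let $\Omega\subset\mathbb R^d$ be connected and open, and let $U$ be a nonempty open subset of $\{z\in\Omega^N:\sum_iz_i=0\}$. We describe an estimator by the value on which the agents agree at steady state.

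**Definition 1 (Averaging estimator).** An estimator with $\ell$ channels consists of a real-analytic map $\phi:\Omega\times\mathcal Y\to\mathbb R^\ell$, with $\mathcal Y\subset\mathbb R^\ell$ open, and a continuous map $Y:U\to\mathcal Y$ such that, at $y=Y(z)$,
$$
\mathbb E_N[\phi(z,y)]=0,\qquad H(z):=\mathbb E_N[\partial_y\phi(z,y)]\ \text{is invertible}.\tag{1}
$$
Its *message length* is $n:=d+\ell$. It is *parallel* if $\phi(x,y)=\theta(x)-y$. It has *loop width at most* $w\ge1$ if $\phi_k$ does not depend on $y_l$ for $l\ge k+w$.

The map $Y$ is analytic by the implicit function theorem. The $d$ extra scalars supply the centered positions, as in the count of [1]. The estimator of [1] is parallel, with $\theta$ listing the monomials of degrees $2$ through $2K-3$.

A *cascade* has $\phi_k=\theta_k(x,y_1,\dots,y_{k-1})-y_k$. Each averaged function may then depend on all earlier results, as in whitening or Gram–Schmidt orthogonalization. Cascades have loop width one. Allowing feedback within successive groups of at most $w$ channels gives loop width at most $w$.

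### C. Communication objective

**Definition 2 (Order-$K$ correction).** An order-$K$ correction is a law $u_i=f_i(z_i,Y(z))$, with smooth $f_i$, that is not identically zero on $U$ and satisfies
$$
\sum_iu_i\cdot\nabla q(z_i)=0\qquad\text{for all }q\in\mathcal P_{K-1},\ z\in U.\tag{2}
$$

Condition (2) says that all moments of order below $K$ are preserved. No convergence is required, and $U$ may be arbitrarily small. The top level $u^{(K)}$ of the hierarchy in [1] is an example.

**Problem 1.** For each class of estimators, find the least message length that supports an order-$K$ correction.

### D. Three classical results

List $\mathbb N_0^d$ by increasing degree and, within each degree, in decreasing lexicographic order. Let $A_s$ be the down-set formed by the first $s$ elements, and define the nondecreasing function
$$
\sigma(s):=|A_s+\Delta_{K-2}|,\qquad\text{so that}\quad\sigma(D_r)=D_{r+K-2}.\tag{3}
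$$

*Macaulay's theorem* [14]. Among sets of monomials of a given degree and cardinality, the initial lexicographic segment has the fewest multiples in each higher degree. Homogenizing with a new largest variable gives
$$
|A+\Delta_{K-2}|\ge\sigma(|A|)\qquad\text{for every finite }A\subset\mathbb N_0^d.\tag{4}
$$

*The Brunn–Minkowski inequality* [15]. Nonempty compact sets $X,X'\subset\mathbb R^d$ satisfy $\operatorname{vol}(X+X')^{1/d}\ge\operatorname{vol}(X)^{1/d}+\operatorname{vol}(X')^{1/d}$.

*The Alexander–Hirschowitz theorem* [16]. Put $g_1:=1$, $g_2:=d$, and $g_m:=\lceil h_m/d\rceil$ for $m\ge3$, increased by one when $(d,m)\in\{(3,4),(4,4),(5,4),(5,3)\}$. No nonzero homogeneous polynomial of degree $m$ has vanishing gradient at $g_m$ general points of $\mathbb R^d$.

## III. Lower Bounds by Sumset Growth

### A. A common velocity field

In a large swarm, some agents can be displaced while others keep the shared averages fixed. This freedom determines the form of a correction.

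**Lemma 1 (Common field).** Suppose that an estimator with $N\ge2n+1$ supports an order-$K$ correction. One can shrink $U$ and discard channels, keeping any bound on the loop width and keeping a parallel estimator parallel, so that $u_i=v(z_i,Y(z))$ for one field $v$, the vector $u$ never vanishes, and
$$
v(x,y)\cdot\nabla q(x)=b(q,y)^\top x+c(q,y)^\top\phi(x,y).\tag{5}
$$
This identity holds for $q\in\mathcal P_{K-1}$, $x\in\Omega$, and $y$ in the open set $Y(U)$. The coefficients $b,c$ are linear in $q$ and smooth in $y$.

*Proof.* Shrink $U$ so that $u\ne0$ throughout.

*Step 1: removing redundancy.* Differentiating (1) gives $\Phi=-H\,dY$, where $\Phi_k:=N^{-1}\sum_i\nabla_x\phi_k(z_i,Y)\cdot dz_i$. Shrink $U$ so that the ranks of $(dY_1,\dots,dY_k)$ and of $(\Phi_1,\dots,\Phi_k)$ are constant for every $k$. Keep the variables at which the first rank increases and the equations at which the second increases. Their numbers agree.

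By the constant rank theorem, each discarded $Y_l$ is locally an analytic function of earlier kept variables. Substitute these functions in $\phi$ and in the $f_i$. The kept $\Phi_k$ are independent, so the new $H$ is invertible and the new $Y$ is a submersion. A parallel estimator stays parallel because $\Phi=dY$.

For the width, let the $a$th kept equation have original index $k$. It involves only the first $m:=\min\{k+w-1,\ell\}$ original variables. These are functions of the first $r$ kept variables, where $r$ is the rank of $(dY_1,\dots,dY_m)$. The first $k$ rows of $H$ are independent and supported on the first $m$ columns. Hence $a\ge r-(m-k)$, which gives $r<a+w$.

*Step 2: any $n$ agents can compensate for the others.* Let $\Lambda(x,y)$ be the $n\times d$ Jacobian of $x\mapsto(x,\phi(x,y))$, and put $\Lambda_i:=\Lambda(z_i,Y(z))$. The matrix $[\Lambda_1\ \cdots\ \Lambda_N]$ has rank $n$, and its kernel is the tangent space of the fiber of $Y$. Call a set $I$ of agents *spanning* if $[\Lambda_i]_{i\in I}$ has rank $n$. Shrink $U$ so that all these ranks are constant.

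Some set $I$ of $n$ agents is spanning. For such a set,
$$
z\mapsto\big((z_i)_{i\notin I},\,Y(z)\big)\quad\text{is a submersion},\tag{6}
$$
since $\sum_i\Lambda_i\,\delta z_i=(0,-NH\,\delta y)$ can be solved for $(\delta z_i)_{i\in I}$.

Let $I'$ be a set of $n$ agents disjoint from $I$. By (6), its agents can be placed anywhere in small balls without changing $y$. No vector $\lambda\ne0$ satisfies $\lambda^\top\Lambda(x,y)=0$ on a ball, because by analyticity it would annihilate every $\Lambda_i$. We can therefore place the agents of $I'$ one at a time, each raising the rank until it reaches $n$. Since the ranks are constant, $I'$ is spanning.

Two $n$-sets that differ in one agent are disjoint from a common third, because $N\ge2n+1$. Thus every $n$-set is spanning.

*Step 3: multipliers.* Fix $q$ and $y$. By (2), the function $\sum_if_i(z_i,y)\cdot\nabla q(z_i)$ vanishes on the fiber $Y^{-1}(y)$. At each point of the fiber there is a unique $\lambda\in\mathbb R^n$ with
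$$
\nabla_x\big(f_i\cdot\nabla q\big)(z_i,y)=\Lambda_i^\top\lambda,\qquad i=1,\dots,N.\tag{7}
$$
By Step 2, $\lambda$ is a smooth function of $y$ and the positions of any $n$ agents.

The kernel of a matrix with $n$ rows is spanned by vectors with at most $n+1$ nonzero entries. Each such tangent vector of the fiber leaves at least $n$ agents fixed, so the derivative of $\lambda$ along it is zero. Locally, then, $\lambda=\lambda(q,y)$, and this function is linear in $q$.

*Step 4: integration.* By (6), each map $z\mapsto(z_i,Y(z))$ is a submersion, so (7) holds for $(z_i,y)$ in a product of balls. Integrating in $x$ gives, on that product,
$$
f_i(x,y)\cdot\nabla q(x)=\lambda(q,y)^\top(x,\phi(x,y))+\kappa_i(q,y).\tag{8}
$$
Taking $q=x_1,\dots,x_d$ shows that $f_i=v+t_i(y)$ there, where $v_a:=\lambda(x_a,y)^\top(x,\phi)$. With $v+t_i$ in place of $f_i$, identity (8) extends analytically to $\Omega$.

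Subtract the identities of agents $i$ and $j$ for $q=\|x\|^2$. This shows that $(t_i-t_j)\cdot x$ is constant in $x$, so $t_i=t_j$. Hence $\kappa_i=\kappa_j$ for every $q$. Averaging (8) and using (1) and (2) gives $\kappa_i=0$, and in particular $t_i=0$. This proves (5). ∎

Fix a nonzero $z^0\in U$, and evaluate everything below at $z^0$ and $y^0:=Y(z^0)$. Define the analytic fields $\psi_l:=\partial_lv(\cdot,y^0)$, where $\partial_l:=\partial/\partial y_l$, and the space
$$
\Theta_0:=\operatorname{span}\{x_1,\dots,x_d,\phi_1(\cdot,y^0),\dots,\phi_\ell(\cdot,y^0)\}.
$$
Its dimension is at most $n$, and its elements have zero average. Differentiating (5) in $y_l$, and then averaging, gives
$$
\psi_l\cdot\nabla q-c(q)^\top\partial_l\phi\in\Theta_0,\qquad
\mathbb E_N[\psi_l\cdot\nabla q]=(c(q)^\top H)_l.\tag{9}
$$

**Lemma 2 (Independent constraints).** In the setting of Lemma 1, $n\ge D_{K-2}$, and the map $q\mapsto c(q)$ has rank at least $D_{K-2}-d$. For $d=1$, its rank is at least $K-1$.

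*Proof.* Choose a point where $v\ne0$ and a hyperplane through it transversal to $v$. If $v\cdot\nabla q=0$ and $q$ vanishes on the hyperplane, then $q$ vanishes along the nearby integral curves, so $q=0$. The kernel of $q\mapsto v\cdot\nabla q$ therefore has dimension at most $h$. Its image has dimension at least $D_{K-1}-h=D_{K-2}$, and the first two claims follow from (5).

Let $d=1$, and suppose that $c(q)=0$ for a nonconstant $q$. Then $vq'=bx$, where $b\ne0$ by analyticity, so $v$ can vanish only at the origin. One of $v$ and $xv$ thus has a single strict sign away from the origin. Both have zero average by (2). This forces $z^0=0$, a contradiction. ∎

### B. From products to sumsets

Fix rationally independent numbers $0<\omega_1<\dots<\omega_d$, and call $\omega\cdot\alpha$ the *weight* of $\alpha\in\mathbb Z^d$. For a nonzero analytic germ $f$ at the origin, let $\nu(f)$ be the exponent of least weight in its Taylor series. By Gaussian elimination, a finite-dimensional space $F$ has exactly $\dim F$ such exponents. We denote their set by $\nu(F)$.

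Put $e_0:=0$. Call $C\subset\mathbb N_0^d$ *stable* if $\gamma\in C$ and $\gamma_j\ge1$ imply $\gamma-e_j+e_i\in C$ for all $0\le i<j$. The next lemma is a version of Galligo's theorem, proved here in the form we need.

**Lemma 3 (Generic coordinates).** Let $F$ be a finite-dimensional space of analytic functions on $\Omega$. Then $\nu(F\circ g)$ is stable for an open dense set of affine maps $g(x)=a+Tx$ with $a\in\Omega$.

*Proof.* Fix a basis of $F$. For a set $S$ of $\dim F$ exponents, let $W_S(g)$ be the determinant of the Taylor coefficients at $S$ of the basis composed with $g$. It is analytic in $(a,T)$. For invertible $g$, an echelon basis shows that $\nu(F\circ g)$ is the unique set of least total weight with $W_S(g)\ne0$.

Choose $C$ of least total weight with $W_C\not\equiv0$. Then $\nu(F\circ g)=C$ on the open dense set where $g$ is invertible and $W_C(g)\ne0$. Fix such a $g$.

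Suppose that stability fails, with $\gamma\in C$ and $\gamma':=\gamma-e_j+e_i\notin C$. The set $S:=(C\setminus\{\gamma\})\cup\{\gamma'\}$ has smaller total weight, so $W_S\equiv0$. Compose $g$ with $x_j\mapsto x_j+tx_i$, where $x_0:=1$, and differentiate at $t=0$. This gives
$$
0=\sum_{\beta\in S}\pm(\beta_j+1)\,W_{(S\setminus\{\beta\})\cup\{\beta+e_j-e_i\}}(g),
$$
where terms with repeated or negative exponents are omitted. Every set in this sum has the same total weight as $C$, so only $C$ contributes. It occurs once, for $\beta=\gamma'$. Thus $\gamma_jW_C(g)=0$, a contradiction. ∎

**Lemma 4 (Growth of products).** Let $\Psi$ be a nonzero finite-dimensional space of analytic fields on $\Omega$, and let $Q\subset\mathcal P_{K-1}$ be a subspace. Let $\Theta$ be a finite-dimensional space of analytic functions on $\Omega$ that contains $\psi\cdot\nabla q$ for all $\psi\in\Psi$ and $q\in Q$.

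(i) If $Q=\mathcal P_{K-1}$, then $\dim\Theta\ge\sigma(\lceil\dim\Psi/d\rceil)$.

(ii) If $\dim Q>(d+1)h$, then
$$
(\dim\Theta)^{1/d}\ge(\dim\Psi/d)^{1/d}+\big(\dim Q-(d+1)h\big)^{1/d}.
$$

*Proof.* The hypotheses are invariant under affine changes of coordinates. By Lemma 3, we may assume that $C:=\nu(\Theta)$ and $\nu(Q)$ are both stable. Define
$$
B:=\{\beta\in\mathbb N_0^d:\beta+e_d\in\nu(Q)\},\qquad
A:=\{\gamma\in\mathbb N_0^d:\gamma+B\subset C\}.
$$
The set $B$ is a down-set with $|B|\ge\dim Q-h>0$. Stability gives $\beta+e_j\in\nu(Q)$ for all $\beta\in B$ and all $j$. We claim that
$$
\dim\Psi\le d\,|A|.\tag{10}
$$

Expand each field as
$$
\psi\cdot\nabla=\sum_{\alpha\in\mathbb Z^d}x^\alpha\sum_{j=1}^d(\xi_\alpha)_j\,x_j\frac{\partial}{\partial x_j},
$$
where $(\xi_\alpha)_j=0$ unless $\alpha+e_j\in\mathbb N_0^d$. Let $V_\alpha\subset\mathbb R^d$ be the space of the vectors $\xi_\alpha$ of those $\psi\in\Psi$ that have no term of weight below $\omega\cdot\alpha$. Then $\sum_\alpha\dim V_\alpha=\dim\Psi$. Multiplying leading terms shows that
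$$
\xi\in V_\alpha,\quad\beta\in B,\quad\xi\cdot(\beta+e_j)\ne0\quad\Longrightarrow\quad\alpha+\beta+e_j\in C.\tag{11}
$$

Let $k:=\dim V_\alpha\ge1$. If $\alpha\notin\mathbb N_0^d$, then $\alpha+e_j\in\mathbb N_0^d$ for exactly one $j$, and $V_\alpha=\mathbb Re_j$. In this case (11) gives $\alpha+e_j\in A$.

If $\alpha\in\mathbb N_0^d$, fix $\beta\in B$. The vectors $\beta+e_1,\dots,\beta+e_d$ have determinant $1+\sum_j\beta_j\ne0$. Those with $j\ge k$ therefore have an orthogonal complement of dimension $k-1$, which cannot contain $V_\alpha$. By (11), $\alpha+\beta+e_j\in C$ for some $j\ge k$. Stability then gives $\alpha+\beta+e_i\in C$ for $i=1,\dots,k$. Since $\beta$ was arbitrary, $\alpha+e_1,\dots,\alpha+e_k\in A$.

In both cases, $\dim V_\alpha\le|\{1\le i\le d:\alpha+e_i\in A\}|$. Summing over $\alpha$ proves (10).

(i) Here $B=\Delta_{K-2}$, and $A+B\subset C$. Apply (4) and (10).

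(ii) Let $B':=\{\beta\in\mathbb N_0^d:\beta+(1,\dots,1)\in B\}$. At most $dh$ elements of $B$ have a zero coordinate, so $|B'|\ge\dim Q-(d+1)h$. Also $B'+\{0,1\}^d\subset B$, which gives
$$
(A+[0,1]^d)+(B'+[0,1]^d)\subset C+[0,1]^d.
$$
The three thickened sets have volumes $|A|$, $|B'|$, and $|C|$. Apply the Brunn–Minkowski inequality and (10). ∎

### C. Parallel estimators

For a parallel estimator, the term $c^\top\partial_l\phi$ in (9) is a constant function. The averages that support $v$ must then support all of its derivatives $\psi_l$ as well.

**Theorem 5 (Parallel lower bound).** If a parallel estimator with $N\ge2n+1$ supports an order-$K$ correction, then
$$
n\ge\sigma(s_-)-1,\qquad s_-:=\lfloor D_{K-2}/d\rfloor.
$$
For $d=1$, moreover, $n\ge2K-3$.

*Proof.* Apply Lemma 1, which can only decrease $n$. Let $\Psi:=\operatorname{span}\{v,\psi_1,\dots,\psi_\ell\}$ and $\Theta:=\Theta_0+\mathbb R$. By (5) and (9), $\Theta$ contains $\psi\cdot\nabla q$ for all $\psi\in\Psi$ and $q\in\mathcal P_{K-1}$.

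Consider the pairing $\mathbb E_N[\psi\cdot\nabla q]$ on $\Psi\times\mathcal P_{K-1}$. By (9), its rank is at least that of $c$. The nonzero field $v$ pairs to zero with every $q$. Lemma 2 therefore gives $\dim\Psi\ge D_{K-2}-d+1$, so $\lceil\dim\Psi/d\rceil\ge s_-$. Lemma 4(i) now yields $n+1\ge\sigma(s_-)$.

For $d=1$, Lemma 2 gives $\dim\Psi\ge K$, and $\sigma(K)=2K-2$. ∎

### D. Cascades and narrow loops

When the averaged functions depend on earlier results, only a triangular part of the products is forced into $\Theta_0$. That part still contains a large rectangle.

**Theorem 6 (Length versus loop width).** If an estimator with $N\ge2n+1$ supports an order-$K$ correction, then $n\ge D_{K-2}$. If $d\ge2$ and the loop width is at most $w$, then also
$$
n\ge\tau_d\,(D_{K-2}-dh-w),\qquad\tau_d=(1+d^{-1/(d-1)})^{d-1}.
$$

*Proof.* The first claim follows from Lemmas 1 and 2. For $0\le j\le\ell$, define
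$$
Q_j:=\{q\in\mathcal P_{K-1}:c_k(q)=0\text{ for all }k>j\},\qquad
\Psi_j:=\operatorname{span}\{\psi_l:l\ge j+w\}.
$$
If $k\le j$ and $l\ge j+w$, then $\partial_l\phi_k=0$. Hence (9) gives $\psi\cdot\nabla q\in\Theta_0$ for $\psi\in\Psi_j$ and $q\in Q_j$.

Again by (9), a polynomial $q$ pairs to zero with $\Psi_j$ exactly when $c(q)$ lies in
$$
T:=\{c\in\mathbb R^\ell:(c^\top H)_l=0\text{ for all }l\ge j+w\}.
$$
The space $T$ contains $\mathbb R^j\times\{0\}$, and $\dim T\le j+w-1$ because $H$ is invertible. Such polynomials therefore form a space of dimension at most $\dim Q_j+w-1$. Its codimension is at most $\dim\Psi_j$, so
$$
\dim\Psi_j+\dim Q_j\ge D_{K-1}-w+1.\tag{12}
$$

Put $M:=D_{K-2}-dh-w$, and assume $M\ge1$, since otherwise there is nothing to prove. Set $\kappa:=d^{-1/(d-1)}$ and $t:=\lceil M/(1+\kappa)\rceil\le M$. The dimension of $Q_j$ starts at no more than $h+d$, by Lemma 2, and rises to $D_{K-1}$ in steps of at most one. We can thus choose $j$ with $\dim Q_j=(d+1)h+t$.

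By (12), $\dim\Psi_j\ge M+1-t\ge\kappa M/(1+\kappa)$. Since $(\kappa/d)^{1/d}=\kappa$, Lemma 4(ii) gives
$$
n^{1/d}\ge(\kappa+1)\Big(\frac M{1+\kappa}\Big)^{1/d}.
$$
This is $n\ge\tau_dM$. ∎

## IV. Distributed Moment Control With Short Messages

Take $\Omega=\mathbb R^d$, and let $\mu(x)$ list the monomials of degrees $1$ through $K$, with Jacobian $\partial\mu$. For a reference $p^*$ with centered positions $z^*$, define
$$
E:=\mathbb E_N[\mu(z)]-\mathbb E_N[\mu(z^*)].
$$
Its degree-$m$ block is $E_m$, and $E_1=0$. Let $\Gamma$ be the diagonal matrix with gain $k_m\ge0$ on block $m$. We regulate $E$ to zero. This achieves the moment-similarity objective of [1], with the orientation fixed at that of the reference.

### A. Velocity fields of low degree

The hierarchy of [1] uses fields of degree $K-1$. We show that degree about $d^{-1/d}K$ suffices. Put
$$
s_+:=\max\{D_2,\ g_1+\dots+g_K\}.
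$$
Let $\mathcal V$ be the space of fields whose components are combinations of the $x^\alpha$ with $\alpha\in A_{s_+}$. Define the linear map $J(z)$ on $\mathcal V$ by $J(z)v:=\mathbb E_N[\partial\mu(z)\,v(z)]$.

**Lemma 7 (Generic regularity).** If $N\ge s_+$, then $J(z^*)$ is onto for almost every centered $z^*$.

*Proof.* We first construct sets $X_m$ of at most $g_1+\dots+g_m$ points on which no nonconstant $q\in\mathcal P_m$ has vanishing gradient. Start with $X_0=\emptyset$.

Let $F$ be the space of $q\in\mathcal P_m$, modulo constants, whose gradient vanishes on $X_{m-1}$. Taking the homogeneous part $q_m$ of degree $m$ is injective on $F$. Choose $g_m$ general points $a_j$. As $t\to\infty$, the map $q\mapsto(t^{1-m}\nabla q(ta_j))_j$ tends to $q\mapsto(\nabla q_m(a_j))_j$. The limit is injective on $F$ by the Alexander–Hirschowitz theorem. Hence $X_m:=X_{m-1}\cup\{ta_j\}_j$ works for large $t$.

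Full rank is a Zariski-open condition, so $s_+$ general points have the property of $X_K$. On such points, the monomials of $A_{s_+}$ also interpolate arbitrary values. Place the $N$ agents on these points, with at least one on each.

Suppose that $q\in\mathcal P_K$ satisfies $\mathbb E_N[v\cdot\nabla q]=0$ for all $v\in\mathcal V$. Choosing $v$ to interpolate $\nabla q$ shows that $\nabla q$ vanishes at all the points, so $q$ is constant. Thus $J$ is onto. This survives centering, because $\mathcal V$ and $\mathcal P_K$ are translation invariant. Some maximal minor of $J$ is therefore a nonzero polynomial on the centered configurations. ∎

Let $\hat J(z)$ be the matrix of $J(z)$ in the monomial basis, with its degree-$K$ rows frozen at their values at $z^*$. The feedback is
$$
u_i=v(z_i),\qquad v:=-\hat J(z)^\dagger\,\Gamma E.\tag{13}
$$

**Theorem 8 (Parallel controller).** Suppose that $J(z^*)$ is onto. Near $z^*$, the law (13) uses a parallel estimator of length $\sigma(s_+)-1$, fixes the centroid, and satisfies
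$$
\dot E_m=-k_mE_m\quad(m<K),\qquad
\dot E_K=-k_KE_K+O\big(\|z-z^*\|\,\|\Gamma E\|\big).
$$
When only $k_K$ is positive, it is an order-$K$ correction.

*Proof.* Each unfrozen entry of $\hat J$ is a multiple of a moment with exponent in $A_{s_+}+\Delta_{K-2}$. This set contains $\Delta_K$ because $s_+\ge D_2$, so the same moments determine $E$. Averaging those of degree at least two gives $n=\sigma(s_+)-1$.

Near $z^*$, the matrix $\hat J$ is onto. Its pseudoinverse is then smooth, and $\hat Jv=-\Gamma E$. The degree-one rows give $\mathbb E_N[u]=0$. Hence $\dot z=u$ and
$$
\dot E=Jv=-\Gamma E+(J-\hat J)v.
$$
Only the degree-$K$ rows of $J-\hat J$ can be nonzero, and they vanish at $z^*$. This proves the error equations. When only $k_K$ is positive, they give (2) and show that $u\ne0$ at nearby configurations with $E_K\ne0$. ∎

### B. Feedback inside the estimator

The previous law collects a matrix and then solves a linear system. With feedback, the agents can agree on the solution without collecting the matrix. Define
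$$
\phi(x,y):=\partial\mu(x)\,\partial\mu(x)^\top y+\Gamma\big(\mu(x)-\mathbb E_N[\mu(z^*)]\big),\qquad
u_i=\partial\mu(z_i)^\top Y(z),\tag{14}
$$
and let $G(z):=\mathbb E_N[\partial\mu(z)\,\partial\mu(z)^\top]$. The resulting velocity is the minimum-norm one, as used at order two in [2].

**Proposition 9 (Feedback controller).** Wherever $G\succ0$, (14) defines an estimator of length $D_K-1+d$. The law fixes the centroid and gives $\dot E=-\Gamma E$. When only $k_K$ is positive, it is an order-$K$ correction. Moreover, $G(z)\succ0$ whenever $J(z)$ is onto.

*Proof.* Equation (1) reads $GY=-\Gamma E$, with $H=G$. Its degree-one rows give $\mathbb E_N[u]=0$, so $\dot E=GY=-\Gamma E$. The claim about corrections follows as in Theorem 8. A nonzero null vector of $G$ defines a nonconstant polynomial whose gradient vanishes at all agents, and this prevents $J$ from being onto. ∎

### C. Local convergence on a graph

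Consider a fixed connected undirected graph with weights $a_{ij}$. Both controllers use
$$
\varepsilon\dot{\hat z}_i=-\sum_ja_{ij}\big[(\hat z_i-\hat z_j)-(p_i-p_j)\big],\qquad
\varepsilon\dot\eta_i=\sum_ja_{ij}(\hat y_i-\hat y_j),
$$
with $\sum_i\hat z_i(0)=0$ and $\sum_i\eta_i(0)=0$. For (13), set $\hat y_i:=\theta(\hat z_i)-\eta_i$, as in [1]. For (14), use the update of [13]:
$$
\varepsilon\dot{\hat y}_i=-\phi(\hat z_i,\hat y_i)-\sum_ja_{ij}(\hat y_i-\hat y_j)-\eta_i.
$$
Agent $i$ transmits only the $n$ scalars $(\hat z_i,\hat y_i)$ and evaluates its law at these estimates.

**Theorem 10 (Distributed convergence).** Let $k_2,\dots,k_K>0$. Assume that $J(z^*)$ is onto for (13), or that $G(z^*)\succ0$ for (14). For all sufficiently small $\varepsilon>0$, solutions that start near $p^*$ with small estimation errors exist for all $t\ge0$. The moment and estimation errors tend to zero exponentially, and $p(t)$ converges.

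*Proof.* The two zero-sum conditions are invariant, so we restrict the estimator state $\chi$ to them. For frozen $p$ near $p^*$, there is a smooth equilibrium $\chi^0(p)$ with $\hat z=z$ and $\hat y_i=Y(z)$.

Let $L$ be the graph Laplacian, acting componentwise. In fast time, the linearization at $\chi^0(p^*)$ is block triangular. Its $\hat z$ block is $-L$ on the zero-sum subspace, and so is its $\eta$ block for (13). For (14), the remaining block is
$$
\dot a=-(\mathbf G+L)a-b,\qquad\dot b=La,\qquad\textstyle\sum_ib_i=0,
$$
where $\mathbf G$ is block diagonal with blocks $\partial\mu(z_i^*)\,\partial\mu(z_i^*)^\top$. Connectivity and $G(z^*)\succ0$ give $\mathbf G+L\succ0$. The function $\|a\|^2+b^\top L^\dagger b$ has derivative $-2a^\top(\mathbf G+L)a$, and $a\equiv0$ forces $b=0$. By LaSalle's principle, the linearization is Hurwitz in both cases.

Let $P\succ0$ be a Lyapunov matrix for it. Put $\tilde\chi:=\chi-\chi^0(p)$ and $V:=\|E\|^2+\tilde\chi^\top P\tilde\chi$. The exact input is $O(\|E\|)$, and the implemented input differs from it by $O(\|\tilde\chi\|)$. By Theorem 8 and Proposition 9, on a small neighborhood that does not depend on $\varepsilon$,
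$$
\dot V\le-c_1\|E\|^2-\frac{c_2}{\varepsilon}\|\tilde\chi\|^2+c_3\|\tilde\chi\|\big(\|E\|+\|\tilde\chi\|\big),\qquad
\|\dot p\|\le c_4\sqrt V,
$$
with positive constants.

For small $\varepsilon$, Young's inequality gives $\dot V\le-2\alpha V$ with $\alpha>0$. Until it leaves the neighborhood, $p$ therefore travels a distance of at most $c_4\sqrt{V(0)}/\alpha$. For close initial conditions, this bound and $V\le V(0)$ rule out an exit. The decay then holds for all time, and $\dot p$ is integrable. ∎

### D. Optimal rates

**Corollary 11 (Cost of exact preservation).** Fix $d$, let $K\to\infty$, and let $N\ge2^{d+1}D_K$. The least message length of an order-$K$ correction is:

1. $(\rho_d+O(1/K))D_K$ for parallel estimators, and exactly $2K-3$ for these estimators when $d=1$;
2. at least $(\rho_d/2-O(1/K))D_K$ for cascades;
3. $(1+O(1/K))D_K$ for arbitrary averaging estimators.

For $d\ge2$, length $(1+o(1))D_K$ requires loop width at least $(1-1/\tau_d-o(1))D_K$.

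*Proof.* If $N\le2n$, then $n\ge2^dD_K$, and all the lower bounds on $n$ hold. Otherwise Theorems 5 and 6 apply. Lemma 7 applies because $s_+\le D_K$.

Both $s_-$ and $s_+$ equal $D_K/d+O(K^{d-1})$. Each therefore lies between $D_r$ and $D_{r+1}$ for some $r=d^{-1/d}K+O(1)$. By (3), $\sigma(s_\pm)=(\rho_d+O(1/K))D_K$. For $d=1$, we have $s_+=K$ and $\sigma(s_+)-1=2K-3$. Theorems 5 and 8 now give the first claim.

For $d\ge2$, Hölder's inequality gives $((t/d)^{1/d}+(1-t)^{1/d})^d\le\tau_d$ on $[0,1]$. Taking $t=1/2$ shows that $\tau_d\ge\rho_d/2$. For $d=1$, $\rho_d/2=1$. Since $h=O(D_K/K)$, the remaining claims follow from Theorem 6 and Proposition 9. ∎

**Remark 12 (Scope of the model).** The bounds count scalars per message. They do not count bits or estimation time, and a poorly conditioned $G$ can make the feedback estimator slow. As in [1], preservation is exact at the estimator's steady state.

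The use of one common $\phi$ is essential to Theorem 5. If agents could contribute different functions, $s_+$ designated agents could broadcast their positions and make all corrections themselves. Together with the controlled moments, this takes $(2+o(1))D_K$ scalars.

## V. Numerical Comparison

Table II evaluates the finite bounds; no simulation is involved. In the plane, the entries follow from $\sigma(D_r+t)=D_{r+K-2}+t+K-2$ for $1\le t\le r+2$. Each lower bound holds whenever $N$ is at least twice its value.

**Table II. Scalars per message**

| $(d,K)$ | Hierarchy of [1] | Parallel lower bound | Parallel law (13) | Feedback law (14) |
|---|---|---|---|---|
| $(1,10)$ | 17 | 17 | 17 | 11 |
| $(2,10)$ | 170 | 113 | 134 | 67 |
| $(2,20)$ | 740 | 517 | 560 | 232 |
| $(3,10)$ | 1139 | 558 | 770 | 288 |

The second row has the dimension and order of the airplane simulation in [1], and its lower bound applies to that swarm of $350$ agents. No choice of common analytic functions averaged in parallel supports an order-ten correction with fewer than $113$ scalars. The feedback estimator uses $67$ and decouples all ten orders.

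## VI. Conclusion

In a large swarm that averages common analytic functions in parallel, exact preservation of lower moments costs asymptotically $(1+d^{-1/d})^d$ scalars per moment. Within this class, the design of [1] is optimal on the line and can be improved in higher dimensions, but the exponential dependence on $d$ remains. It also remains for cascades of any depth. A wide feedback loop in the estimator removes it.

We have not determined the exact rate for cascades, which lies between $\tau_d$ and $\rho_d$ for $d\ge2$, nor the exact parallel optimum at finite $K$ in those dimensions. The cost of approximate preservation is also open.

## References

[1] J. Chen and H. Garcia de Marina, "Distributed shaping of robot swarms through spatial moments of arbitrary order," arXiv:2611.19272, 2026.

[2] C. Belta and V. Kumar, "Abstraction and control for groups of robots," *IEEE Trans. Robot.*, vol. 20, 2004.

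[3] P. Yang, R. A. Freeman, and K. M. Lynch, "Multi-agent coordination by decentralized estimation and control," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[4] C. L. Liu et al., "Self-healing distributed swarm formation control using image moments," *IEEE Robot. Autom. Lett.*, vol. 9, 2024.

[5] D. Kalise, L. M. Moschen, and G. A. Pavliotis, "Mean-field feedback control on N-agent swarms: long-time local stabilization guarantees," arXiv:2612.45336.

[6] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, vol. 8, 1974.

[7] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[8] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *J. ACM*, vol. 40, 1993.

[9] B. O. Koopman, "On distributions admitting a sufficient statistic," *Trans. Amer. Math. Soc.*, vol. 39, 1936.

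[10] K. Kaveh and A. G. Khovanskii, "Newton–Okounkov bodies, semigroups of integral points, graded algebras and intersection theory," *Ann. of Math.*, vol. 176, 2012.

[11] A. Galligo, "À propos du théorème de préparation de Weierstrass," in *Lecture Notes in Math.*, vol. 409, Springer, 1974.

[12] B. Green and T. Tao, "Compressions, convex geometry and the Freiman–Bilu theorem," *Q. J. Math.*, vol. 57, 2006.

[13] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, 2015.

[14] F. S. Macaulay, "Some properties of enumeration in the theory of modular systems," *Proc. London Math. Soc.*, vol. 26, 1927.

[15] R. J. Gardner, "The Brunn–Minkowski inequality," *Bull. Amer. Math. Soc.*, vol. 39, 2002.

[16] J. Alexander and A. Hirschowitz, "Polynomial interpolation in several variables," *J. Algebraic Geom.*, vol. 4, 1995.
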